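\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\epsilon}

\title{Exact Posterior Contraction Rates for Quantile Regression\\
under the Random B-spline Series Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prior of Das and Ghosal for simultaneous linear quantile regression, in which two monotone curves are expanded in B-splines with Dirichlet spacings and a random number of knots. They established posterior consistency. We find the exact worst-case contraction rate, in their loss, when the quantile density lies in a H\"older ball of any order $\alpha>0$. The rate is $(\log n/n)^{\alpha/(2\alpha+1)}$ for $\alpha\le1$, it is $(\log n/n)^{(2\alpha-1)/(2\alpha+1)}$ for $1<\alpha<3/2$, and it is $(\log n)^{3/2}/\sqrt n$ for $\alpha\ge3/2$. The upper and lower bounds agree up to constants. Below smoothness $3/2$ the posterior is polynomially slower than $n^{-1/2}$, even at fixed true curves, because the knots lock onto fine features of the density. The same rates hold for the posterior mean and for an empirical Bayes version. As an application, we show that credible bands inflated by any factor $o(\log n)$ have worst-case coverage tending to zero.
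\end{abstract}

\section{Introduction}

A predictor may act on the tails of a response quite differently from the way it acts on the center. Quantile regression describes such effects, and fitting all quantile levels together gives a complete conditional distribution whose quantile lines do not cross. It also gives a likelihood, and hence a genuine posterior distribution. The likelihood, however, is determined by the derivative of the quantile function. How accurately the posterior recovers the quantiles themselves is therefore not obvious.

The estimator of Koenker and Bassett \cite{KB} converges at rate $n^{-1/2}$ at a fixed level when the conditional density is positive and continuous \cite{Koenker}. Ando, Hoshino and Tsay \cite{AHT} recently obtained the parametric rate in $L_2$ for a frequentist non-crossing spline estimator. Yu and Moyeed \cite{YM} introduced a working likelihood for a single level, and its posterior was analyzed in \cite{SRG}. Feng, Chen and He \cite{FCH} approximated the likelihood by interpolation between several levels.

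Priors on the entire quantile function were studied by Hjort and Walker \cite{HW} in the absence of predictors. Tokdar and Kadane \cite{TK} represented non-crossing quantile lines by two monotone curves, and Yang and Tokdar \cite{YT} treated general predictor spaces. Both papers prove consistency for Gaussian process priors. Das and Ghosal \cite{DG} modeled the two curves by a random B-spline series in the sense of \cite{SG}. Their large-sample result is that, under regularity conditions, the loss
\begin{equation}\label{loss}
\sup_{\tau\in[0,1]}\int|Q(\tau|x)-Q_0(\tau|x)|\,dG(x)
\end{equation}
tends to zero under the posterior. Here $Q_0$ is the true conditional quantile function and $G$ is the law of the predictor. We know of no published rate for this posterior.

A prior on the dimension of a series is known to be capable of biasing functionals. Rivoirard and Rousseau \cite{RR} showed that it can destroy the Bernstein--von Mises property of a distribution function. Arbel, Gayraud and Rousseau \cite{AGR} found a polynomial loss for pointwise estimation in white noise. Rousseau and Szab\'o \cite{RS} studied the inflation that credible balls require under such priors. These are the closest results to ours. They concern series in a fixed basis, whereas the knots of a quantile spline sit at the response values $Q(j/K|x)$, which move with the parameter.

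We determine the exact order of \eqref{loss} under the posterior of \cite{DG}, over H\"older balls of every order. There are three regimes. When $\alpha<1$, the likelihood holds the knots at small oscillations of the density, and the quantiles are estimated no better than the density. When $1\le\alpha<3/2$, the knots are only pulled toward the oscillations, which still causes a polynomial bias. When $\alpha\ge3/2$, the error comes from about $\log n$ scales, each of which hides a bias of order $\sqrt{\log n/n}$.

Several tools are borrowed. The preliminary Hellinger rate follows the testing method of \cite{GGV}. Comparison of prior masses is used as in \cite{Castillo08,GLV,RS}. Shifting the parameter in a least favorable direction is the method of \cite{RR,Castillo14}, and a scale-by-scale treatment of the supremum norm appears in \cite{Castillo14}. The form of the score is found in \cite{CLWY}. Lemma~\ref{rigid} was suggested by pinning in the Frenkel--Kontorova chain of solid state physics.

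\section{Model Assumptions}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d.\ in $[0,1]^2$, where the law $G$ of $X_i$ is not a point mass. For a pair of functions $b=(b_1,b_2)$ on $[0,1]$, put $b^x=xb_1+(1-x)b_2$ and $\|b\|_p=\max_l\|b_l\|_p$. Inequalities for pairs are read componentwise. The parameter is a pair $\xi$ of $C^1$ bijections of $[0,1]$ with $\xi'>0$, and the model is
\[
Q(\tau|x)=\xi^x(\tau),\qquad f_\xi(y|x)=1/q(F(y|x)|x).
\]
Here $q=\partial Q/\partial\tau$, $F(\cdot|x)$ is the inverse of $Q(\cdot|x)$, and $f_\xi$ is the conditional density. We often suppress $x$. Objects belonging to the true pair $\xi_0$ carry the subscript $0$. Norms and integrals of functions of $(x,y)$ refer to $dy\,dG(x)$, and $h(\xi,\tilde\xi)=\|f_\xi^{1/2}-f_{\tilde\xi}^{1/2}\|_2$ is the Hellinger distance.

Let $z=(x,1-x)^T$. The matrix $\Sigma=\int zz^TdG$ is invertible, and $b(\tau)=\Sigma^{-1}\int z\,b^x(\tau)\,dG$. Hence
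\begin{equation}\label{equiv}
\|b\|_p\lesssim\int\|b^x\|_p\,dG(x)\le\|b\|_p ,
\end{equation}
and the loss \eqref{loss} is equivalent to $\|\xi-\xi_0\|_\infty$.

For $\alpha>0$ let $\underline\alpha$ be the largest integer strictly below $\alpha$. The norm $\|g\|_{C^\alpha}$ is the sum of $\|g^{(i)}\|_\infty$, $0\le i\le\underline\alpha$, and the H\"older constant of $g^{(\underline\alpha)}$ of order $\alpha-\underline\alpha$. Fix $R>1$. Our condition on the truth is the following.

\medskip
(A) $\xi_0$ belongs to the class $\cH(\alpha,R)$ of parameters with $\xi_{l}'\ge1/R$ and $\|\xi_{l}'\|_{C^\alpha}\le R$ for $l=1,2$.
\medskip

These classes decrease as $\alpha$ increases. If $\xi',\tilde\xi'\ge1/R_1$, then $|F-\tilde F|\le R_1\|\xi-\tilde\xi\|_\infty$. So, with $\omega$ the modulus of continuity of $\tilde\xi'$,
\begin{equation}\label{logf}
\|\log f_\xi-\log f_{\tilde\xi}\|_\infty\le R_1\big\{\|\xi'-\tilde\xi'\|_\infty+\omega(R_1\|\xi-\tilde\xi\|_\infty)\big\}.
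\end{equation}
The next lemma gives bounds in the opposite direction.

\begin{lemma}\label{hell}
Under (A), every parameter $\xi$ satisfies $\|\xi-\xi_0\|_\infty\lesssim h$ and $\|\xi'-\xi_0'\|_1\lesssim h^{\alpha\wedge1}$, where $h=h(\xi,\xi_0)$. If $\alpha\ge1$ and $1/(2R)\le\xi'\le2R$, then also $\|\xi'-\xi_0'\|_2\lesssim h$.
\end{lemma}

\begin{proof}
Let $v_x=\int|f_\xi-f_0|\,dy$, so that $\int v_x\,dG\le2h$. We have $|F_0(Q(u))-u|\le v_x$, and hence $\|Q-Q_0\|_\infty\le Rv_x$. Next,
\[
q(u)-q_0(u)=(1/f_\xi-1/f_0)(Q(u))+\{q_0(F_0(Q(u)))-q_0(u)\}.
\]
The second term is at most $Rv_x^{\alpha\wedge1}$ in modulus. Substituting $y=Q(u)$ shows that the first has $L_1$-norm at most $Rv_x$. Under the additional bounds, its $L_2$-norm is at most a multiple of the Hellinger distance at $x$. Now use \eqref{equiv} and Jensen's inequality.
\end{proof}

\section{Regression with Splines}

\subsection{The Prior}

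Fix a degree $m\ge2$; the methods of \cite{DG} use $m=2$ and $m=3$. Let $\cS_K$ be the space of pairs of splines of degree $m$, with simple interior knots $j/K$, that vanish at $0$ and $1$. Its dimension is $d_K=2(K+m-2)\ge2K$, and $\cS_K\subset\cS_J$ if $K$ divides $J$. Put $\iota(\tau)=(\tau,\tau)$.

Let $B_1,\ldots,B_{K+m-1}$ be the B-splines of degree $m-1$ on these knots. They are nonnegative and sum to one, their supports have length at most $m/K$, and $w_j=\int B_j\in[1/(mK),1/K]$. For $\xi\in\iota+\cS_K$ write $\xi_l'=\sum_jc_{lj}B_j$, and call the $c_{lj}$ the \emph{slopes} of $\xi$. The spacings of the B-spline coefficients of $\xi_l$ are the numbers $w_jc_{lj}$. In \cite{DG} the two vectors of spacings are independent Dirichlet$(1,\ldots,1)$. Thus the prior $\Pi_K$ given $K$ is normalized Lebesgue measure on
\[
\Theta_K=\{\xi\in\iota+\cS_K:\text{ all slopes are positive}\}.
\]
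The prior $\Pi$ on $(K,\xi)$ is completed by a distribution $\lambda$ for $K$ with the following property.

\medskip
(B) $\lambda(K)>0$ for all $K\ge1$. For some $a_1,a_2>0$ and all large $K$, we have $\lambda(K+1)\le\lambda(K)$ and $e^{-a_1K\log K}\le\lambda(K)\le e^{-a_2K}$.
\medskip

The Poisson, geometric and negative binomial laws on the positive integers satisfy (B).

We use three standard facts about splines (see \cite{deBoor} and \cite[Chapters 4 and 6]{Schumaker}). Their constants do not depend on $K$.
\begin{itemize}
\item[(S1)] If $u=\sum c_jB_j$, then $|c_j|\lesssim\sup_{\operatorname{supp}B_j}|u|$ and $\sum w_j|c_j|\lesssim\|u\|_1$.
\item[(S2)] For such $u$ and $1\le p\le\infty$, $\|u\|_\infty\lesssim K^{1/p}\|u\|_p$ and $\|u'\|_p\lesssim K\|u\|_p$.
\item[(S3)] If $0<\gamma\le m$ and $g'\in C^\gamma$, there is a spline $s$ of degree $m$ with $\|s^{(i)}-g^{(i)}\|_\infty\lesssim K^{i-1-\gamma}\|g'\|_{C^\gamma}$ for all integers $0\le i<1+\gamma$. After adding a linear function, we may take $s=g$ at $0$ and $1$.
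\end{itemize}
Applied to $u$ minus a constant, (S1) shows that $c_j$ is close to any constant that approximates $u$ on the support of $B_j$.

\begin{lemma}\label{mass}
For every pair $g$ and $t>0$, $\Pi_K(\|\xi'-g\|_1\le t)\le(Ct)^{d_K}$. If all slopes of $s\in\Theta_K$ exceed $t$, then $\Pi_K(\|\xi'-s'\|_\infty\le t)\ge(ct)^{d_K}$.
\end{lemma}

\begin{proof}
Consider one component and put $d=d_K/2\ge K$. Its first $d$ spacings have density $d!$. By (S1), the first event confines them to an $\ell_1$-ball of radius $C't$, whose volume is $(2C't)^d/d!$. The $d$ partial sums of the spacings also have density $d!$. Moving each of them by at most $t/(2mK)$ changes every slope by at most $t$. This gives probability at least $d!\,(t/(mK))^d\ge(t/(em))^d$.
\end{proof}

\subsection{Likelihood and Marginal Likelihood}

Put $L_n(\xi)=\sum_i\log f_\xi(Y_i|X_i)$ and $\cM_n=\int e^{L_n}d\Pi$. The posterior is $d\Pi^n=\cM_n^{-1}e^{L_n}d\Pi$. If $\xi,\tilde\xi\in\iota+\cS_K$ have derivatives in $[1/R_1,R_1]$, then \eqref{logf} and (S2) give
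\begin{equation}\label{lip}
|L_n(\xi)-L_n(\tilde\xi)|\lesssim nK\|\xi'-\tilde\xi'\|_\infty .
\end{equation}
Combine this with (B) and with Lemma~\ref{mass} at $t=n^{-2}$. For large $n$, whatever the data,
\begin{equation}\label{evid}
\log\cM_n\ge L_n(s)-CK\log n
\quad\text{if $K\le n$ and $s\in\Theta_K$ has slopes in $[1/R_1,R_1]$.}
\end{equation}
The constants in \eqref{lip} and \eqref{evid} depend on $R_1$.

By (S1), increasing members of $\iota+\cS_K$ have slopes of size $O(K)$. For $K\le n$ we can therefore divide them into at most $e^{CK\log n}$ \emph{cells}, within each of which $\|\xi'-\tilde\xi'\|_\infty\le n^{-5}$.

\section{Large-sample Properties}

Define
\[
r_n=\begin{cases}
(\log n/n)^{\alpha/(2\alpha+1)},&0<\alpha\le1,\\
(\log n/n)^{(2\alpha-1)/(2\alpha+1)},&1<\alpha<3/2,\\
(\log n)^{3/2}\,n^{-1/2},&\alpha\ge3/2.
\end{cases}
\]

\begin{theorem}\label{main}
Let $m\ge2$, $\alpha>0$ and $R>1$, and assume (B). There are constants $0<c<C<\infty$ such that
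\begin{align}
\sup_{\xi_0\in\cH(\alpha,R)}\mathrm E_0\,\Pi^n(\|\xi-\xi_0\|_\infty>Cr_n)&\to0,\label{upper}\\
\inf_{\xi_0\in\cH(\alpha,R)}\mathrm E_0\,\Pi^n(\|\xi-\xi_0\|_\infty<cr_n)&\to0.\label{lower}
\end{align}
If $\alpha<3/2$, then \eqref{lower} holds also with $\|\cdot\|_1$ in place of $\|\cdot\|_\infty$.
\end{theorem}

The polynomial loss does not require a truth that changes with $n$.

\begin{theorem}\label{fixed}
In the same setting, let $\alpha<3/2$ and $\delta_n\downarrow0$. There is a fixed $\xi_0\in\cH(\alpha,R)$ with
$\liminf_n\mathrm E_0\,\Pi^n(\|\xi-\xi_0\|_1\le\delta_nr_n)=0$.
\end{theorem}

This section proves \eqref{upper}, and Section~\ref{lfc} proves the rest. The proofs of Lemmas \ref{tests}, \ref{expand}, \ref{green} and \ref{rigid} are in the Appendix.

From now on $\xi_0$ may depend on $n$. A sequence of sets, possibly data dependent, is \emph{negligible} if $n$ times its posterior probability tends to zero in probability. A statement holds \emph{a posteriori} if the set where it fails is negligible. We write $k$ for a deterministic integer sequence with $\log k/\log n\to1/(2\alpha+1)$, and put
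\[
\nu=\sqrt{\log n/n},\qquad\eps=\nu\sqrt k .
\]
Inequalities are asserted for all large $n$. Constants may depend on $m,G,\lambda,\alpha,R$ and on the constants in the stated hypotheses, but not otherwise on the sequences $k$ and $\xi_0$.

\subsection{A Preliminary Rate}

The densities in $\Theta_K$ can have arbitrarily high peaks. Truncating them leads to the following tests.

\begin{lemma}\label{tests}
Assume (A). Let $J\le n$ and $t\ge C\nu\sqrt J$, with $C$ large enough. There is a test of $\xi_0$ against $\{\xi\in\bigcup_{K\le J}\Theta_K:h(\xi,\xi_0)>t\}$ whose error probabilities are at most $e^{-nt^2/16}$.
\end{lemma}

We also record a simple bound. Let $\Lambda$ be a probability measure on parameters with $\|\log(f_\xi/f_0)\|_\infty\le t\le1$, where $nt^2\to\infty$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the $\Lambda$-average of $\log(f_\xi/f_0)$ has $P_0$-mean at least $-t^2$. Its variance is at most $t^2$. By Chebyshev's inequality,
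\begin{equation}\label{cheb}
\int L_n\,d\Lambda\ge L_n(\xi_0)-2nt^2\quad\text{with probability tending to one.}
\end{equation}

\begin{proposition}\label{prelim}
Assume (A), (B) and
\begin{itemize}
\item[\rm(C)] some $s\in\Theta_k$ has slopes in $[1/R_1,R_1]$ and $\|\log(f_s/f_0)\|_\infty\le R_1\eps$.
\end{itemize}
Then there is a constant $A\ge1$ such that $K\le Ak$ and $h(\xi,\xi_0)\le A\eps$ a posteriori.
\end{proposition}

\begin{proof}
By \eqref{evid} and \eqref{cheb}, $\cM_n\ge\exp\{L_n(\xi_0)-C_0k\log n\}$ with probability tending to one. Fubini's theorem then gives two conclusions. First, a deterministic set of prior mass at most $n^{-(C_0+1)k}$ is negligible. Second, by Lemma~\ref{tests}, the set $\{K\le J,\ h>C_1\nu\sqrt J\}$ is negligible if $k\le J\le n$ and $C_1$ is large.

The first conclusion and (B) give $K\lesssim k\log n$ a posteriori. The second then gives $h\lesssim\eps\sqrt{\log n}$, which is polynomially small. By Lemmas \ref{hell} and \ref{mass}, this Hellinger ball has $\Pi_K$-mass at most $n^{-cK}$ for every $K$. Its part with $K>A_1k$ is thus negligible for a large integer $A_1$. Apply the second conclusion again with $J=A_1k$.
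\end{proof}

\subsection{Bounds on the Score}

For a pair $b$ vanishing at $0$ and $1$, the score at $\xi$ in the direction $b$ is
\[
(\dot\ell_\xi b)(x,y)=-(b^x/q)'(F(y|x)).
\]
For $\xi_0\in\cH(1,R)$ of class $C^2$, define
\begin{gather*}
I(b,\tilde b)=P_0(\dot\ell_0b\;\dot\ell_0\tilde b)=\iint(b^x/q_0)'(\tilde b^x/q_0)'\,d\tau\,dG,\\
W_n(b)=\frac1n\sum_{i=1}^n(\dot\ell_0b)(X_i,Y_i),\qquad Z_\xi(b)=W_n(b)-I(\xi-\xi_0,b).
\end{gather*}
Note that
\begin{equation}\label{score0}
P_0\dot\ell_0b=0,\qquad\|\dot\ell_0b\|_p\lesssim\|b'\|_p\quad(p=2,\infty).
\end{equation}
Put $|b|_k=\|b'\|_2+k^{-1}\|b''\|_2$. Let $\cU(A)$ be the convex set of $C^1$, piecewise $C^2$ pairs $\xi$ that agree with $\xi_0$ at $0$ and $1$ and satisfy $|\xi-\xi_0|_k\le A\eps$. We work under the following condition.

\medskip
(D) $\xi_0\in\cH(1,R)$ is $C^2$, $k\eps\le1$, and $|\xi_0''(u)-\xi_0''(v)|\le R_1k\eps$ whenever $|u-v|\le\eps$.
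\medskip

If $b$ vanishes at both ends, each component of $b'$ has a zero. Therefore
\begin{equation}\label{agmon}
\|b\|_\infty\le\|b'\|_2,\qquad\|b'\|_\infty^2\le2\|b'\|_2\|b''\|_2\le k|b|_k^2 .
\end{equation}
In particular $\|\xi'-\xi_0'\|_\infty\le A\sqrt k\,\eps\to0$ on $\cU(A)$. By (S1), there is an integer $K_0=K_0(m,R)$ such that, for each fixed $A$ and large $n$,
\begin{equation}\label{interior}
\text{members of }(\iota+\cS_J)\cap\cU(A)\text{ with }J\ge K_0\text{ have slopes in }[1/(2R),2R].
\end{equation}

\begin{lemma}\label{expand}
Assume (D) and fix $A$. With probability tending to one, simultaneously for all $J\le Ak$ and all $\xi,\xi+b\in(\iota+\cS_J)\cap\cU(A)$,
\[
\big|n^{-1}\{L_n(\xi+b)-L_n(\xi)\}-Z_\xi(b)\big|\lesssim\|b'\|_2^2+k\eps^2\|b'\|_2+n^{-1}.
\]
\end{lemma}

A posterior draw cannot be improved much, either within its own spline space or by adding knots. The next proposition makes this precise.

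\begin{proposition}\label{scores}
Assume (B) and (D), and suppose that $K\le Ak$ and $\xi\in\cU(A)$ a posteriori. For each $K$, let $\mathcal B_K\subset\cS_K$ be a deterministic set with at most $2n+2$ elements. Then, for a constant $M$, the following hold a posteriori.
\begin{itemize}
\item[\rm(i)] $|Z_\xi(b)|\le M(\nu\sqrt J+k\eps^2)\|b'\|_2$ for all multiples $J\le2Ak$ of $K$ and all $b\in\cS_J$.
\item[\rm(ii)] $|Z_\xi(b)|\le M(\nu+k\eps^2)\|b'\|_2$ for all $b\in\mathcal B_K$.
\end{itemize}
\end{proposition}

\begin{proof}
Normalize so that $\|b'\|_2=1$. By (S2), all shifted parameters below lie in $\cU(A')$ for a constant $A'\ge2K_0A$. We work on the event of Lemma~\ref{expand} for $A'$.

(i) The set $\{L_n(\xi)<\log\cM_n-2\log n\}$ has posterior mass at most $n^{-2}$. Take $\xi$ outside it and put $t=\nu\sqrt J\lesssim\eps$. Regard $\xi\pm tb$ as members of $\iota+\cS_{K_0J}$. By \eqref{interior} and \eqref{evid},
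\[
L_n(\xi\pm tb)-L_n(\xi)\le CJ\log n=Cnt^2 .
\]
Lemma~\ref{expand} now gives $t|Z_\xi(b)|\lesssim t^2+tk\eps^2$.

(ii) For $K<K_0$ use (i) with $J=K$. For $K_0\le K\le Ak$, let $E$ be the set of $\xi\in\Theta_K\cap\cU(A)$ with $Z_\xi(b)>M(\nu+k\eps^2)$. By \eqref{interior}, $E+\nu b\subset\Theta_K$. For large $M$, Lemma~\ref{expand} gives $L_n(\xi+\nu b)\ge L_n(\xi)+4\log n$ on $E$. Since $\Pi_K$ is uniform,
\[
\int_Ee^{L_n}d\Pi_K\le n^{-4}\int_{\Theta_K}e^{L_n}d\Pi_K .
\]
Sum over $\pm b$, and over $K$ with weights $\lambda(K)$. The resulting posterior mass is $O(n^{-3})$.
\end{proof}

We shall choose directions that represent point evaluation. Let $\mathbb H$ be the space of absolutely continuous pairs that vanish at $0$ and $1$ and have square integrable derivatives.

\begin{lemma}\label{green}
Assume (A) with $1<\alpha\le3/2$. For $l\in\{1,2\}$ and $t\in[0,1]$ there is $g\in\mathbb H$ with $I(b,g)=b_l(t)$ for all $b\in\mathbb H$. For every $J$ there is $g_{[J]}\in\cS_J$ with $\|g_{[J]}'\|_2\lesssim1$ and $\|g'-g_{[J]}'\|_2\lesssim J^{1-\alpha}$, uniformly in $t$.
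\end{lemma}

\subsection{Proof of the Upper Bound}\label{ub}

It suffices to show that $\|\xi-\xi_0\|_\infty\le Cr_n$ a posteriori along every sequence of truths in $\cH(\alpha,R)$. As the classes are nested, we may assume $\alpha\le3/2$. Take $k=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$, so that $\eps\asymp k^{-\alpha}$.

Let $s_J\in\iota+\cS_J$ be the approximation of $\xi_0$ given by (S3). By (S1) and \eqref{logf}, with $\omega(t)\le Rt^{\alpha\wedge1}$, the pair $s_k$ satisfies (C). Hence $K\le Ak$ and $h\le A\eps$ a posteriori. For $\alpha\le1$, Lemma~\ref{hell} finishes the proof.

Let $1<\alpha\le3/2$. Then $k\eps\to0$ and $\eps^{\alpha-1}\le k^{1-\alpha}\asymp k\eps$, so (D) holds. Given $K\le Ak$, choose $J=2^pK\in(Ak,2Ak]$. By Lemma~\ref{hell}, $\|\xi'-s_J'\|_1\lesssim\eps$. So (S2) and (S3) give
\begin{equation}\label{supder}
\|\xi'-\xi_0'\|_\infty\lesssim k\eps\to0 .
\end{equation}
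The last part of Lemma~\ref{hell} now gives $\|\xi'-\xi_0'\|_2\lesssim\eps$. Consequently
\[
\|\xi''-\xi_0''\|_2\lesssim J\|\xi'-s_J'\|_2+J^{1-\alpha}\lesssim k\eps .
\]
After enlarging $A$, and choosing $J$ accordingly, Proposition~\ref{scores} applies.

Let $\mathcal B_K$ consist of the functions $g_{[K]}$ of Lemma~\ref{green} for $l=1,2$ and $t\in\{0,1/n,\ldots,1\}$. By \eqref{score0} and (S2), the summands of $W_n(g_{[J]})$ are centered, have variance $O(1)$, and are $O(\sqrt k)$ in modulus. Bernstein's inequality gives $|W_n(g_{[J]})|\lesssim\nu$ for all these $l,t$ and all $J\le2Ak$, with probability tending to one. With $\Delta=\xi-\xi_0$,
\[
\Delta_l(t)=I(\Delta,g-g_{[J]})+W_n(g_{[J]})-Z_\xi(g_{[K]})-\sum_{i=1}^pZ_\xi\big(g_{[2^iK]}-g_{[2^{i-1}K]}\big).
\]
The first term is $O(\eps k^{1-\alpha})=O(k\eps^2)$. Apply Proposition~\ref{scores}(ii) to the third term and Proposition~\ref{scores}(i) to the sum. Since $\sum_i(2^iK)^{1-\alpha}\lesssim1$, we obtain a posteriori
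\[
\max_{l,t}|\Delta_l(t)|\lesssim k\eps^2+\nu\sum_{i=0}^p(2^iK)^{3/2-\alpha}.
\]
For $\alpha<3/2$, both terms are $O(k^{1-2\alpha})=O(r_n)$. For $\alpha=3/2$, we have $k\eps^2\asymp\nu$ and $p\lesssim\log n$, so the bound is again $O(r_n)$. Finally, $\Delta'$ is bounded, so passing from the grid to all $t$ costs $O(1/n)$. This proves \eqref{upper}.\qed

\section{Least Favorable Curves}\label{lfc}

All truths in this section have the form $\xi_0=(Q_0,Q_0)$. Call $\zeta\in C^\infty[0,1]$ a \emph{base curve} if $\zeta(0)=0$, $\zeta(1)=1$, $\min\zeta'>1/R$ and $\|\zeta'\|_{C^\alpha}<R$. The identity is a base curve. Let $\mathcal X$ be the closure of the set of base curves in the metric $\|Q'-\tilde Q'\|_{C^\alpha}$.

\begin{proposition}\label{local}
Let $\alpha<3/2$, let $\zeta$ be a base curve, and let $\rho>0$. There are $c>0$, curves $Q_0=Q_{0,n}\in\mathcal X$ with $\|Q_0'-\zeta'\|_{C^\alpha}\le\rho$, and convex sets $\cC_n$, such that $\xi\in\cC_n$ a posteriori and $\|\xi-\xi_0\|_1\ge cr_n$ on $\cC_n$.
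\end{proposition}

This implies \eqref{lower} for $\alpha<3/2$, in both norms.

\begin{proof}[Proof of Theorem~\ref{fixed}]
For fixed $n$, the map $\Gamma_n(Q_0)=\mathrm E_0\,\Pi^n(\|\xi-\xi_0\|_1\le\delta_nr_n)$ is upper semicontinuous on $\mathcal X$. This follows from Fatou's lemma, because $f_0$ varies continuously in the uniform norm and the ball is closed. Thus $\bigcup_{n\ge j}\{\Gamma_n<1/j\}$ is open for each $j$. It is dense by Proposition~\ref{local}. By Baire's theorem these sets have a common point.
\end{proof}

The first two constructions prove Proposition~\ref{local}, and they share some notation. We may take $\rho$ so small that $\|Q'-\zeta'\|_{C^\alpha}\le\rho$ preserves the two strict inequalities required of a base curve. Let $N$ be the cardinal B-spline of degree $m-1$ with knots $0,\ldots,m$, and consider the Euler spline
\[
\cE(t)=\sum_{j\in\mathbb Z}(-1)^jN(t-j).
\]
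It is Lipschitz and satisfies $\cE(t+1)=-\cE(t)$. Its derivative of order $m-1$ jumps by $\pm2^m$ at every integer. Both $N$ and $\cE$ are symmetric about $m/2$, so
\begin{equation}\label{orth}
\int N(t-j)\,\cE'(t)\,dt=0\qquad(j\in\mathbb Z).
\end{equation}

We shall fix constants $\eta,\kappa,\sigma\in(0,1]$, in that order. Implied constants may depend on $\zeta$ but not on these three numbers. How large $n$ must be may depend on all of them. Choose even integers $k$ with $\eps k^\alpha\to\sigma$. Let $\zeta_k$ approximate $\zeta$ as in (S3) with $\gamma=2$, and put
\[
a=\eta\eps/\kappa,\qquad S(\tau)=\zeta_k(\tau)+a\int_0^\tau\cE(ku)\,du,\qquad s=(S,S).
\]
Then $S(1)=1$ and $\|S'-\zeta'\|_\infty\to0$. Hence $1/R\le S'\le R$, and $s\in\Theta_k$ has slopes in $[1/(2R),2R]$.

On two adjacent knot intervals, $\zeta_k$ is within $O(k^{-3})$ of a quadratic polynomial. By Markov's inequality for polynomials, the jumps of $\zeta_k^{(m)}$ are $O(k^{m-3})$. Since $k^{-2}=o(\eps)$,
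\begin{equation}\label{jumps}
S^{(m)}\text{ has a jump of modulus at least }ak^{m-1}\text{ at every interior knot }j/k .
\end{equation}

\subsection{First Construction: $\alpha<1$}

The key fact is that a spline which is close to $S$ in Hellinger distance is much closer to it uniformly.

\begin{lemma}\label{rigid}
Let $S$ and $Q$ be splines of degree $m$ with knots $j/k$ and $i/K$ respectively. Suppose both are bijections of $[0,1]$ with positive derivative, that $S'\le R$, that \eqref{jumps} holds with $0<a\le1$, and that $K\le Ak$ with $A\ge1$. Let $d$ be the Hellinger distance between the laws with quantile functions $S$ and $Q$. Then $\|Q-S\|_\infty\le C(d^2/a+1/k)$, where $C$ depends only on $A$, $R$ and $m$.
\end{lemma}

Take $\eta=1$ and $Q_0=S\circ\varphi$, where $\varphi(\tau)=\tau+\eps\tau(1-\tau)$. The function $((S'-\zeta')\circ\varphi)\varphi'$ has supremum $O(a)$ and Lipschitz constant $O(ak)$. Also $(\zeta'\circ\varphi)\varphi'\to\zeta'$ in $C^\alpha$. Therefore
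\[
\|Q_0'-\zeta'\|_{C^\alpha}\lesssim ak^\alpha+o(1)\lesssim\sigma/\kappa .
\]
The left side is at most $\rho$ once $\sigma$ is small relative to $\kappa$. Since $Q_0'$ is Lipschitz and $\alpha<1$, smoothing shows that $Q_0\in\mathcal X$.

We have $f_s/f_0=\varphi'\circ F_0$, so (C) holds with $R_1=2R$. By Proposition~\ref{prelim}, $K\le Ak$ and $h(\xi,s)\lesssim\eps$ a posteriori. Apply Lemma~\ref{rigid} to each $\xi^x$ and use \eqref{equiv}. As $1/k=o(\eps)$ for $\alpha<1$,
\[
\|\xi-s\|_\infty\lesssim\eps^2/a+1/k=\kappa\eps+o(\eps).
\]
For small $\kappa$, the posterior thus lies in $\cC_n=\{\|\xi-s\|_\infty\le\eps/(12R)\}$. On the other hand,
\[
\|Q_0-S\|_1\ge R^{-1}\eps\int_0^1\tau(1-\tau)\,d\tau=\eps/(6R).
\]
Since $\eps/r_n$ has a positive limit, Proposition~\ref{local} follows for $\alpha<1$.

\subsection{Second Construction: $1\le\alpha<3/2$}

Fix a smooth function $V_0$ of period $2$ and mean zero with $\int_0^2V_0\cE'=4$. Let $V$ be smooth, of period $2$ and mean zero, and within $\kappa^2$ of $\cE+\kappa V_0$ in the Sobolev space $H^1(0,2)$. For small $\kappa$,
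\begin{equation}\label{V}
\|V-\cE\|_\infty+\|V'-\cE'\|_{L_2(0,2)}\lesssim\kappa,\qquad\frac12\int_0^2(V-\cE)\,\cE'\ge\kappa .
\end{equation}
Define $Q_0$ by $Q_0(0)=0$ and $q_0(\tau)=\zeta'(\tau)+aV(k\tau)$. Then $\|q_0-\zeta'\|_{C^\alpha}\lesssim ak^\alpha\|V\|_{C^2}$ and $k\eps\le2\sigma$. Given $\eta$ and $\kappa$, a small $\sigma$ ensures that $\|q_0-\zeta'\|_{C^\alpha}\le\rho$, $\|q_0''\|_\infty\le k$ and $k\eps\le1$. So $Q_0$ is a base curve, and (D) holds with $R_1=1$. By \eqref{V} and (S3),
\begin{equation}\label{close}
\|q_0-S'\|_\infty\lesssim\eta\eps,\qquad\|q_0'-S''\|_2\lesssim k\eps .
\end{equation}

Let $\mathcal N=\{\xi\in\Theta_k:\|\xi'-s'\|_\infty\le\eta\eps\}$. By \eqref{logf} and \eqref{close}, $\|\log(f_\xi/f_0)\|_\infty\lesssim\eta\eps$ on $\mathcal N$. In particular (C) holds. Proposition~\ref{prelim} and Lemma~\ref{hell} give, a posteriori,
\begin{equation}\label{l1}
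h(\xi,\xi_0)\lesssim\eps,\qquad\|\xi'-s'\|_1\le C_1\eps .
\end{equation}

\emph{Step 1: $K<2k$ a posteriori.} Apply Jensen's inequality and \eqref{cheb} to the normalized restriction of $\Pi_k$ to $\mathcal N$. With Lemma~\ref{mass}, this gives
\[
\cM_ne^{-L_n(\xi_0)}\ge\lambda(k)(c\eta\eps)^{d_k}n^{-C_2\eta^2k}
\]
with probability tending to one. By (B) and Lemma~\ref{mass}, the part of the set \eqref{l1} with $K\ge2k$ has prior mass at most $2\lambda(k)(C\eps)^{d_k+2k}$. Since $\eps\le n^{-1/4}$, the ratio of this mass to the preceding bound is at most $n^{-k/2+C_2\eta^2k+o(k)}$. Fix $\eta$ with $C_2\eta^2\le1/4$. The claim follows from Fubini's theorem.

\emph{Step 2: $K=k$ a posteriori.} Suppose that $K<2k$ and $K\ne k$. Then $k'=k/\gcd(k,K)\ge2$. Modulo one, the numbers $jK/k$, $0\le j<k$, run equally often through the multiples of $1/k'$. At least $\lfloor k'/2\rfloor\ge k'/3$ of these multiples lie in $[1/4,3/4]$. So at least $k/3$ interior knots $j/k$ are farther than $1/(8k)$ from every point $i/K$.

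On the interval of radius $1/(8k)$ around such a knot, $\xi_1'$ is a polynomial of degree at most $m-1$. By \eqref{jumps} and scaling, its $L_1$-distance from $S'$ on that interval is at least $ca/k$. Summing gives $\|\xi'-s'\|_1\gtrsim a=\eta\eps/\kappa$. For small $\kappa$ this contradicts \eqref{l1}.

\emph{Step 3: a score bound.} With $K=k$, (S2) and \eqref{l1} give $\|\xi'-s'\|_\infty\lesssim k\eps\le2\sigma$. For small $\sigma$ the last part of Lemma~\ref{hell} applies, so $\|\xi'-\xi_0'\|_2\lesssim\eps$. By (S2) and \eqref{close}, $\xi\in\cU(A)$ for a constant $A$.

Let $b_\circ(\tau)=\tau(1-\tau)$ and $b=(b_\circ,b_\circ)\in\cS_k$. By Chebyshev's inequality, $|W_n(b)|\le\nu$ with probability tending to one. Also $\nu=o(k\eps^2)$, because $\alpha<3/2$. By Proposition~\ref{scores}(ii), the posterior lies in the convex set
\[
\cC_n=\{\xi\in\Theta_k\cap\cU(A):|I(\xi-\xi_0,b)|\le Ck\eps^2\}.
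\]

\emph{Step 4: $\cC_n$ is far from the truth.} Take $\xi\in\cC_n$, and put $\bar Q=\int\xi^xdG$, $\Delta=\bar Q-Q_0$ and $\psi=b_\circ/q_0^3$. Because $q_0'$ is bounded,
\[
I(\xi-\xi_0,b)=\int(\Delta/q_0)'(b_\circ/q_0)'=\int\Delta'\,(b_\circ'/q_0^2-\psi q_0')+O(\|\Delta\|_1).
\]
Insert $q_0'=\zeta''+akV'(k\tau)$. The function $b_\circ'/q_0^2-\psi\zeta''$ has a bounded derivative, so after integration by parts it contributes $O(\|\Delta\|_1)$. By \eqref{V}, replacing $V'$ by $\cE'$ costs $O(ak\kappa\eps)=O(k\eps^2)$. The definition of $\cC_n$ therefore gives
\begin{equation}\label{pull}
\Big|ak\int\Delta'(\tau)\psi(\tau)\cE'(k\tau)\,d\tau\Big|\lesssim k\eps^2+\|\Delta\|_1 .
\end{equation}

Now decompose
\[
\Delta'=(\bar Q'-S')+(\zeta_k'-\zeta')-a(V-\cE)(k\tau).
\]
The first part equals $\sum c_jB_j$, with $\sum|c_j|\lesssim k\eps$ by (S1). For every $j$ we have $|\int B_j\psi\,\cE'(k\tau)\,d\tau|\lesssim k^{-2}$. For interior B-splines this follows from \eqref{orth}, since $\psi'$ is bounded. For the others, $\psi=O(1/k)$ on the support. So the first part contributes $O(a\eps)$ to the left side of \eqref{pull}. The second contributes $O(a/k)$. Both are $o(k\eps^2)$.

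For the third part, average over periods and use \eqref{V} and $\int\psi\ge1/(6R^3)$. Its contribution has modulus at least $a^2k\kappa/(7R^3)$. Hence
\[
\frac{\eta^2}{7R^3\kappa}\,k\eps^2\lesssim k\eps^2+\|\Delta\|_1 .
\]
For small $\kappa$ this forces $\|\xi-\xi_0\|_1\ge\|\Delta\|_1\ge k\eps^2$. Since $k\eps^2/r_n$ has a positive limit, Proposition~\ref{local} is proved.

\subsection{Third Construction: $\alpha\ge3/2$}\label{third}

Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$. Put $\chi_i(y)=\chi(2^i(y-1/2))$ and $p=\lfloor(\log_2n)/(4\alpha+8)\rfloor$. For a constant $\eta\in(0,1]$ to be chosen, define
\[
F_0(y)=y+\eta\nu\sum_{i=1}^p\chi_i(y).
\]
Since $\nu p\,2^{p(\alpha+2)}\to0$, both $F_0$ and $Q_0=F_0^{-1}$ converge uniformly to the identity together with their first $\lceil\alpha\rceil+1$ derivatives. Thus $\xi_0\in\cH(\alpha,R)$ for large $n$, and
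\begin{equation}\label{spike}
\|\xi_0-\iota\|_\infty=\eta\nu p\asymp\eta r_n .
\end{equation}
We show that, for small $\eta$,
\begin{equation}\label{flat}
\|\xi-\iota\|_\infty\lesssim\nu\quad\text{a posteriori.}
\end{equation}
Together with \eqref{spike}, this proves \eqref{lower} in the remaining case.

By Section~\ref{ub} with smoothness $3/2$, and in particular by \eqref{supder}, we may restrict attention to $K\le n^{1/3}$ and $\|\xi'-\iota'\|_\infty\le1/2$. For such $\xi$ let $t=\|\xi'-\iota'\|_2$, and let $u$ be either $f_\xi-1$ or $f_\xi^{1/2}-1$. Then $\|u\|_2\asymp t$ by \eqref{equiv}, and $\|\partial_yu\|_2\lesssim Kt$ by (S2). Apply the Cauchy--Schwarz inequality to $\int\chi_i'u$, before and after integrating by parts. This gives
\begin{equation}\label{corr}
\Big|\int(f_0-1)u\Big|\lesssim\eta\nu t\sum_{i\ge1}\min(2^{i/2},K2^{-i/2})\lesssim\eta\nu t\sqrt K .
\end{equation}
Also $\cM_n\ge n^{-C_3}$, by \eqref{evid} with $s=\iota\in\Theta_1$.

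First suppose that $t\ge M\nu\sqrt K$. Since $\int f_\xi^{1/2}=1-\frac12\|f_\xi^{1/2}-1\|_2^2$, inequality \eqref{corr} gives $P_0f_\xi^{1/2}\le e^{-2ct^2}$ for large $M$. By Markov's inequality,
\[
P_0\{L_n(\xi)>-2cnt^2\}\le e^{-cnt^2}\le n^{-cM^2K}.
\]
Take a union bound over $K$ and over one such $\xi$ from each cell that contains one, and use \eqref{lip}. For large $M$, with probability tending to one, $L_n\le1-2cM^2\log n$ on this entire region. The region is thus negligible for a large $M$ that does not depend on $\eta$.

Next suppose that $t<M\nu\sqrt K$. By \eqref{corr},
\[
\mathrm E_0e^{L_n(\xi)}=\Big\{1+\int(f_0-1)(f_\xi-1)\Big\}^n\le n^{C_4\eta MK}.
\]
By Lemma~\ref{mass}, these $\xi$ have $\Pi_K$-mass at most $(CM\nu\sqrt K)^{d_K}\le n^{-K/2}$. Fix $\eta$ with $C_4\eta M\le1/4$, and put $K_1=4C_3+8$. The part of this region with $K>K_1$ has expected posterior mass at most $n^{C_3-K_1/4}=n^{-2}$. On the remaining part, $\|\xi-\iota\|_\infty\le t\le M\nu\sqrt{K_1}$. This proves \eqref{flat} and completes the proof of Theorem~\ref{main}.

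\section{Application to Estimates and Credible Bands}

Das and Ghosal \cite{DG} report posterior means, either averaging over $K$ or selecting one value. For the second version, let $\hat K$ be a posterior mode of $K$, and call $\Pi^n(\cdot\,|K=\hat K)$ the empirical Bayes posterior. Their band for $Q(\cdot|x)$ is centered at the posterior mean $\hat\xi^x$. Its radius is the $95\%$ posterior quantile $\hat\rho_x$ of $\|\xi^x-\hat\xi^x\|_\infty$, which they multiply by $0.8\sqrt{\log n}$ to improve coverage.

\begin{corollary}
Theorem~\ref{main} holds also for the empirical Bayes posterior. For either posterior there are constants $0<c<C$ such that
\[
\sup_{\cH(\alpha,R)}P_0(\|\hat\xi-\xi_0\|_\infty>Cr_n)\to0,\qquad
\inf_{\cH(\alpha,R)}P_0(\|\hat\xi-\xi_0\|_\infty<cr_n)\to0 .
\]
Moreover, for every $x\in[0,1]$ and every $M_n=o(\log n)$,
\[
\inf_{\cH(\alpha,R)}P_0(\|\hat\xi^x-\xi_0^x\|_\infty\le M_n\hat\rho_x)\to0 .
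\]
\end{corollary}

\begin{proof}
Let $k$ be as in Section~\ref{ub}. Since $K\le Ak$ a posteriori, $\Pi^n(K=\hat K)\ge1/(2Ak)$ with probability tending to one. So a negligible set has mass $o_P(k/n)$ under either posterior. This gives the first assertion.

Each bound in Theorem~\ref{main} was proved by placing the posterior in a convex set with negligible complement. Parameters take values in $[0,1]$, so $\hat\xi$ is within $o_P(k/n)=o_P(r_n)$ of that set in the supremum norm. This gives the second assertion.

For the last, we may assume $\alpha\ge3/2$ and use the truths of Section~\ref{third}. There $k/n=o(\nu)$. By \eqref{flat}, both $\|\hat\xi-\iota\|_\infty$ and $\hat\rho_x$ are $O(\nu)$ with probability tending to one. By \eqref{spike}, $\|\xi_0^x-\iota^x\|_\infty$ is of order $\nu\log n$.
\end{proof}

\section{Conclusion}

We have sharpened the consistency theorem for the random B-spline series prior to an exact rate. This uses two conditions that consistency does not need, namely a H\"older bound on the truth and the tail condition (B). Smoothness $3/2$ of the quantile density is necessary and sufficient for the posterior to come within logarithmic factors of $n^{-1/2}$, uniformly over the ball. The threshold is the same for all degrees $m\ge2$, so passing from quadratic to cubic splines does not move it.

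The rates describe the worst case in each ball, and the posterior may be faster at a particular curve. For the same reason, the result on coverage does not contradict the simulations in \cite{DG}, which use two fixed smooth truths. Theorem~\ref{fixed} transfers the lower bound to a fixed truth when $\alpha<3/2$. We have not determined whether the full factor $(\log n)^{3/2}$ is needed at a fixed truth when $\alpha\ge3/2$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{tests}}

We use the following theorem of Le Cam and Birg\'e \cite[Appendix D]{GV}. If a convex set of densities is at Hellinger distance at least $d$ from $f_0$, then some test based on $n$ observations has both error probabilities at most $e^{-nd^2/2}$, uniformly over the set.

Put $T=4R\ge4f_0$. For a conditional density $f$, let $\bar f=\min(f,T)$ and $H(f)=2-2\int(\bar ff_0)^{1/2}$. On $\{f>T\}$,
\[
2\sqrt{f_0}\,(\sqrt f-\sqrt T)\le2\sqrt{f_0}\,(\sqrt f-2\sqrt{f_0})\le(\sqrt f-\sqrt{f_0})^2 .
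\]
Hence $h^2(f,f_0)\le H(f)\le2h^2(f,f_0)$.

We claim that $\|\bar f_\xi-\bar f_{\tilde\xi}\|_\infty\le n^{-2}$ when $\xi,\tilde\xi\in\Theta_K$ lie in one cell. By (S2), $q$ and $\tilde q$ have Lipschitz constants $O(n^2)$. Fix $(x,y)$. If both densities are at least $T$ there, the claim is trivial. Otherwise we may assume that $q(u)>1/T$ at $u=F(y)$. Then $\tilde q\ge1/(2T)$ within distance $2Tn^{-5}$ of $u$, and $|\tilde Q(u)-y|\le n^{-5}$. It follows that $|\tilde F(y)-u|\le2Tn^{-5}$, and so $|\tilde q(\tilde F(y))-q(u)|\lesssim n^{-3}$. The map $v\mapsto\min(1/v,T)$ is Lipschitz on $(0,\infty)$, which proves the claim.

Suppose a cell contains some $\tilde\xi\in\Theta_K$ with $h(\tilde\xi,\xi_0)>t$. The set of conditional densities $\{f:\|\bar f-\bar f_{\tilde\xi}\|_\infty\le n^{-2}\}$ is convex, because it restricts each value of $f$ to an interval. Its members satisfy
\[
2h^2(f,f_0)\ge H(f)\ge H(f_{\tilde\xi})-2/n\ge t^2/2 .
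\]
So there is a test for this cell with errors at most $e^{-nt^2/8}$. Take the maximum of these tests, of which there are at most $Je^{CJ\log n}$.\qed

\subsection{Proof of Lemma~\ref{expand}}

On $\cU(A)$, \eqref{agmon} gives $1/(2R)\le q\le2R$ and $\|F-F_0\|_\infty\le C\eps$. Let $b$ be $C^1$ and piecewise $C^2$, and let it vanish at both ends. We first show that
\begin{equation}\label{key}
\|\dot\ell_\xi b-\dot\ell_0b\|_2\lesssim k\eps|b|_k\qquad(\xi\in\cU(A)).
\end{equation}
Fix $x$, and put $T=(b^x/q)'$ and $T_0=(b^x/q_0)'$. By \eqref{agmon},
\[
\|T-T_0\|_2\lesssim\|b'\|_\infty\|q-q_0\|_2+\|b\|_\infty\big(\|q-q_0\|_2+\|q'-q_0'\|_2\big)\lesssim k\eps|b|_k .
\]
By (D), for $|v-u|\le C\eps$,
\[
|T_0(v)-T_0(u)|\lesssim\int_{|w-u|\le C\eps}|(b^x)''(w)|\,dw+\eps\|b'\|_\infty+k\eps\|b\|_\infty .
\]
By Young's convolution inequality, the right side has $L_2(du)$-norm $O(k\eps|b|_k)$. Now write $T\circ F-T_0\circ F_0=(T-T_0)\circ F+(T_0\circ F-T_0\circ F_0)$ and change variables. This proves \eqref{key}.

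If $\xi,\xi+b\in\cU(A)$, then $t\mapsto\log f_{\xi+tb}(y|x)$ is Lipschitz. For each $t$ and $x$, implicit differentiation shows that its derivative is $\dot\ell_{\xi+tb}b$ at all but finitely many $y$. By Fubini's theorem,
\begin{equation}\label{ftc}
\log f_{\xi+b}-\log f_\xi=\int_0^1\dot\ell_{\xi+tb}b\,dt\quad\text{almost everywhere.}
\end{equation}

Put $\Delta=\xi-\xi_0$ and $v=\log(f_\xi/f_0)$. Applying \eqref{key} and \eqref{ftc} on the segment from $\xi_0$ to $\xi$ gives $\|v-\dot\ell_0\Delta\|_2\lesssim k\eps^2$. Hence $\|v\|_2\lesssim\eps$. By \eqref{logf}, $\|v\|_\infty\lesssim\sqrt k\,\eps$. Expanding $e^v$, we get
\[
\|f_\xi-f_0\|_2\lesssim\eps,\qquad\|f_\xi-f_0-f_0\dot\ell_0\Delta\|_2\lesssim k\eps^2 .
\]
Since $\int f_\xi\dot\ell_\xi b\,dy=-\int_0^1(b^x/q)'=0$, these bounds and \eqref{key} yield
\begin{equation}\label{mean}
P_0\dot\ell_\xi b=-\int(f_\xi-f_0)\dot\ell_\xi b=-I(\Delta,b)+O(k\eps^2|b|_k).
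\end{equation}

Now let $\xi$ and $\xi+b$ be splines as in the lemma. By (S2), $|b|_k\lesssim\|b'\|_2$ and $\|\xi''\|_\infty\lesssim k$. Put $\varrho=\log f_{\xi+b}-\log f_\xi-\dot\ell_0b$. From \eqref{key}--\eqref{mean}, \eqref{logf} and \eqref{score0},
\begin{gather*}
P_0\varrho=-I(\Delta,b)-\tfrac12I(b,b)+O(k\eps^2\|b'\|_2),\\
\|\varrho\|_2\lesssim k\eps\|b'\|_2,\qquad\|\varrho\|_\infty\lesssim k\|b'\|_2 .
\end{gather*}
Let $M\ge1$. By Bernstein's inequality, the sample mean of $\varrho$ is within $Mk\eps^2\|b'\|_2$ of $P_0\varrho$, except with probability $2e^{-cMn\eps^2}=2n^{-cMk}$.

Choose one point of $\cU(A)$ from each cell that meets it. Over all $J\le Ak$ there are at most $n^{Ck}$ pairs of such points. For large $M$, the asserted inequality thus holds for all these pairs with probability tending to one. By \eqref{lip} and \eqref{score0}, moving $\xi$ and $\xi+b$ within their cells changes both sides by $o(1/n)$.\qed

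\subsection{Proof of Lemma~\ref{green}}

For $b\in\mathbb H$, the function $u=b^x/q_0$ vanishes at $0$, so $\|(b^x)'\|_2\le2R\|u'\|_2$. With \eqref{equiv} and \eqref{score0}, this gives $I(b,b)\asymp\|b'\|_2^2$. The Riesz representation theorem provides $g$, with $\|g'\|_2\lesssim1$.

Regard pairs as column vectors, and define the matrix functions
\[
M_i(\tau)=\int zz^T\,(q_0')^{i}\,q_0^{-2-i}\,dG,\qquad i=0,1,2 .
\]
The matrix $M_0$ is uniformly positive definite and Lipschitz, $M_1$ is bounded in $C^{\alpha-1}$, and $M_2$ is bounded. We have
\[
I(b,g)=\int b'^{\,T}(M_0g'-M_1g)-\int b^T(M_1g'-M_2g).
\]
This equals $\int b'^{\,T}e_l1_{[0,t]}$ for all $b\in\mathbb H$, where $e_l$ is the $l$th unit vector. Hence, almost everywhere,
\[
M_0g'=e_l1_{[0,t]}+M_1g-\int_0^\tau(M_1g'-M_2g)+\text{constant}.
\]
Taking $L_2$-norms shows that the constant is bounded. Both $g$ and the indefinite integral are bounded in $C^{1/2}$, and $\alpha-1\le1/2$. Therefore $g'$ is the sum of $M_0(t)^{-1}e_l1_{[0,t]}$ and a function bounded in $C^{\alpha-1}$.

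Take the B-splines with knots $j/J$, and points $u_j\in\operatorname{supp}B_j$. The spline $\sum_jg'(u_j)B_j$ differs from $g'$ by $O(1)$ within distance $m/J$ of $t$, and by $O(J^{1-\alpha})$ elsewhere. Its $L_2$-error is $O(J^{-1/2}+J^{1-\alpha})=O(J^{1-\alpha})$. Let $g_{[J]}'$ be the componentwise $L_2$-projection of $g'$ on the span of the $B_j$. Its error is no larger, and its norm is at most $\|g'\|_2$. Its integral is zero because the span contains the constants. So its primitive $g_{[J]}$ belongs to $\cS_J$.\qed

\subsection{Proof of Lemma~\ref{rigid}}

Let $T=Q^{-1}\circ S$. Then
\[
d^2=\int_0^1(\sqrt{T'}-1)^2,\qquad\|Q-S\|_\infty\le R\sup_u|T(u)-u|\le R\int_0^1|T'-1|\le2Rd .
\]
The lemma is therefore immediate unless $d\le\theta'a$, where $\theta'$ is a small constant chosen below. For $0\le j\le k$ put
\[
I_j=\Big[\frac{j-1}k,\frac{j+1}k\Big]\cap[0,1],\qquad\mu_j=\int_{I_j}|T'-1|,\qquad v_j=T(j/k).
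\]
Call $j$ \emph{good} if $\mu_j\le\theta a/k$, where $\theta\le1/(10A)$ is a constant. Call it \emph{bad} otherwise. Let $r=1/(10Ak)$.

\emph{Step 1: for small $\theta$, each good $v_j$ is within $r$ of a point $i/K$.} This is clear for $j=0$ and $j=k$. If it fails for another good $j$, then $Q$ is a polynomial on $[v_j-r,v_j+r]\subset T(I_j)$. For $|w|\le r$, write $v_j+w=T(u)$. Then $|u-j/k-w|\le\mu_j$, so
\[
|Q(v_j+w)-S(j/k+w)|\le R\mu_j\le R\theta a/k .
\]
By \eqref{jumps}, $S(j/k+w)$ is a polynomial plus a multiple of $w_+^m$ whose coefficient has modulus at least $ak^{m-1}/m!$. By scaling, its uniform distance on $[-r,r]$ from polynomials of degree at most $m$ is at least $c_mak^{m-1}r^m=c_m(10A)^{-m}a/k$. Fixing $\theta<c_m(10A)^{-m}/R$ gives a contradiction.

\emph{Step 2: there are few bad indices.} Let $e_j=\int_{I_j}(\sqrt{T'}-1)^2$, so that $\sum e_j\le2d^2$. The Cauchy--Schwarz inequality gives $\mu_j^2\le e_j(8/k+2\mu_j)$. For bad $j$ this implies $\mu_j\le10e_j/(\theta a)$. Hence
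\[
\Lambda:=\sum_{j\text{ bad}}\mu_j\le\frac{20d^2}{\theta a}.
\]
The number of bad indices is at most $k\Lambda/(\theta a)\le20k(\theta'/\theta)^2$. Fix $\theta'$ so that this is at most $k/8$.

Some two consecutive indices are then good, and for them $0.9/k\le v_{j+1}-v_j\le1.1/k$. By Step 1, two distinct points $i/K$ lie within $1.3/k$ of each other. Thus $K\ge k/2$.

\emph{Step 3: the two grids can slip only at bad indices.} Write $K/k=p+\delta$, with $p$ an integer and $|\delta|\le1/2$. Put $\phi_j=Kv_j-pj$. Then $\phi_0=0$, $\phi_k=k\delta$, and
\[
|\phi_{j+1}-\phi_j|\le|\delta|+K\min(\mu_j,\mu_{j+1}).
\]
If $j$ and $j+1$ are both good, this difference is at most $0.6$. By Step 1, each of $\phi_j$ and $\phi_{j+1}$ is within $0.1$ of an integer. The two integers must therefore be equal.

Let $\Psi$ equal $i$ on $[i-1/4,i+1/4]$ for each integer $i$, and interpolate linearly in between. Then $\Psi$ is $2$-Lipschitz, $|\Psi(t)-t|\le1/4$, and $\Psi(\phi_{j+1})=\Psi(\phi_j)$ when both indices are good. Each bad index enters at most two increments. So $\Phi=\max_j|\phi_j|$ satisfies
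\[
\Phi\le\frac14+4\sum_{j\text{ bad}}(|\delta|+K\mu_j)\le\frac14+\frac{k|\delta|}2+4K\Lambda .
\]
As $k|\delta|=|\phi_k|\le\Phi$, we get $\Phi\le1/2+8K\Lambda$. Consequently
\[
|v_j-j/k|=|\phi_j-j\delta|/K\le2\Phi/K\le2/k+16\Lambda .
\]
Since $T$ is increasing, $\sup_u|T(u)-u|\le3/k+16\Lambda$. The lemma follows from the bound on $\Lambda$.\qed

\begin{thebibliography}{99}
\bibitem{AHT} Ando, T., Hoshino, T. and Tsay, R. (2026). Quantile vector autoregression without crossing. arXiv:2601.04663.
\bibitem{AGR} Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. \emph{Scand. J. Statist.} 40, 549--570.
\bibitem{Castillo08} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Statist.} 2, 1281--1299.
\bibitem{Castillo14} Castillo, I. (2014). On Bayesian supremum norm contraction rates. \emph{Ann. Statist.} 42, 2058--2091.
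\bibitem{CLWY} Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.
\bibitem{DG} Das, P. and Ghosal, S. (2017). Bayesian quantile regression using random B-spline series prior. \emph{Comput. Statist. Data Anal.} 109, 121--143. arXiv:1609.02950.
\bibitem{deBoor} de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised ed. Springer.
\bibitem{FCH} Feng, Y., Chen, Y. and He, X. (2015). Bayesian quantile regression with approximate likelihood. \emph{Bernoulli} 21, 832--850.
\bibitem{GGV} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\bibitem{GLV} Ghosal, S., Lember, J. and van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. \emph{Electron. J. Statist.} 2, 63--89.
\bibitem{GV} Ghosal, S. and van der Vaart, A. W. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
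\bibitem{HW} Hjort, N. L. and Walker, S. G. (2009). Quantile pyramids for Bayesian nonparametrics. \emph{Ann. Statist.} 37, 105--131.
\bibitem{Koenker} Koenker, R. (2005). \emph{Quantile Regression}. Cambridge University Press.
\bibitem{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\bibitem{RR} Rivoirard, V. and Rousseau, J. (2012). Bernstein--von Mises theorem for linear functionals of the density. \emph{Ann. Statist.} 40, 1489--1523.
\bibitem{RS} Rousseau, J. and Szab\'o, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. \emph{Ann. Statist.} 48, 2155--2179.
\bibitem{Schumaker} Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.
\bibitem{SG} Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. \emph{Scand. J. Statist.} 42, 1194--1213.
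\bibitem{SRG} Sriram, K., Ramamoorthi, R. V. and Ghosh, P. (2013). Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. \emph{Bayesian Anal.} 8, 479--504.
\bibitem{TK} Tokdar, S. T. and Kadane, J. B. (2012). Simultaneous linear quantile regression: a semiparametric Bayesian approach. \emph{Bayesian Anal.} 7, 51--72.
\bibitem{YT} Yang, Y. and Tokdar, S. T. (2017). Joint estimation of quantile planes over arbitrary predictor spaces. \emph{J. Amer. Statist. Assoc.} 112, 1107--1120.
\bibitem{YM} Yu, K. and Moyeed, R. A. (2001). Bayesian quantile regression. \emph{Statist. Probab. Lett.} 54, 437--447.
\end{thebibliography}

\end{document}
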